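# A SHORT CONVERGENCE PROOF FOR DISTRIBUTED ASYNCHRONOUS INCREMENTAL SUBGRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the convergence results of Nedić, Bertsekas, and Borkar for the asynchronous incremental subgradient method, which minimizes a sum of convex functions over a closed convex set. As in their work, the subgradients at the iterates, the delays, and the reordering of the components are assumed bounded. We add to the squared distance from a feasible point a term that records how unevenly the components are used. The resulting function obeys a one-step inequality like that of the ordinary subgradient method, and the selection rule enters only through a count of indices. We recover their error bound for the cyclic rule with a constant stepsize, with the same constant. We also recover their results for the cyclic and random rules with stepsizes of order $t^{-q}$, for all of their values of $q$.

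## 1. Introduction

This paper concerns the problem

$$\begin{array}{ll}\text{minimize} & f(x)=f_1(x)+\cdots+f_m(x)\\ \text{subject to} & x\in X,\end{array}\tag{1}$$

with convex components $f_l:\Re^n\to\Re$ and a nonempty closed convex set $X\subset\Re^n$. Nedić, Bertsekas, and Borkar [14] proposed a method in which several processors compute subgradients of the components, and a coordinator uses each one as it arrives. Starting from $x(0)\in X$, the coordinator performs the iteration

$$x(t+1)=\mathcal P_X\big[x(t)-\alpha(t)g(t)\big],\qquad g(t)\in\partial f_{i(t)}\big(x(\tau(t))\big).\tag{2}$$

Here $\mathcal P_X$ is the Euclidean projection on $X$, $\alpha(t)>0$ is the stepsize, and $\tau(t)\in\{0,\ldots,t\}$ is the time of the iterate at which $g(t)$ was computed.

The components are handed to the processors in an order $\{j(t)\}$ given by one of two rules:

(1) The *cyclic rule*: each block $j(km),\ldots,j(km+m-1)$ lists $1,\ldots,m$ in some order, which may change with $k$.

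(2) The *random rule*: the $j(t)$ are independent and uniformly distributed on $\{1,\ldots,m\}$.

The subgradients may come back in a different order. Thus, for a bijection $\pi$ of the nonnegative integers and a positive integer $T$, we have

$$i(t)=j(\pi(t)),\qquad |\pi(t)-t|\le T,\qquad \forall\ t\ge0.\tag{3}$$

Under bounded delays and bounded subgradients, [14] establishes five results: an error bound for the cyclic rule with a constant stepsize, and, for each rule, two results for a diminishing stepsize. The proof there is the only one known to us that treats the delays together with the reordering (3). It splits the times into three classes according to $\pi$, estimates the boundary terms of each class, and controls the possible growth of the iterates through several stepsize series. It then continues separately for the two rules, by grouping steps into cycles in one case and by a martingale and a geometric argument in the other.

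Incremental subgradient methods without delays go back to Kibardin [8]. They are analyzed by Nedić and Bertsekas [13] and Kiwiel [9], and surveyed by Bertsekas [3]. Delayed stochastic gradients are studied by Agarwal and Duchi [1], and dependent sampling by Ram, Nedić, and Veeravalli [15] and Duchi, Agarwal, Johansson, and Jordan [6]. Zhang and You [17] analyze a generalized subgradient method for an asynchronous network algorithm that equalizes the total stepsize given to each component.

Our proof rests on the following observation. The usual distance estimate for iteration (2) involves $f_{i(t)}(x(t))$, where one would like to have the average $f(x(t))/m$. The difference is linear in the values of the components. These values, unlike the subgradients, change by only $O(\alpha(t))$ in one step, so the difference can be absorbed in a small correction to the squared distance. The size of the correction depends only on the stepsize and on how often each component has been used.

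Suppose that after $t$ steps each component has been used $t/m+O(t^\gamma)$ times, and that the stepsize is of order $t^{-q}$. We obtain $\liminf_{t\to\infty} f(x(t))$ equal to the optimal value if $q>\gamma$, and convergence to an optimal solution, when one exists, if $q>(1+\gamma)/2$. The cyclic rule has $\gamma=0$, and the random rule has every $\gamma>1/2$ with probability 1. The thresholds $1/2$ and $3/4$ of [14] thus come from a single formula.

The tools are borrowed. Correcting a Lyapunov function by a sum of future errors is the perturbed test function method of stochastic approximation (Kushner and Yin [11]). It is closely related to the Poisson equation method of Benveniste, Métivier, and Priouret [2], recently applied to mirror descent by Biyikoglu and Srikant [4]. Pathwise conditions on sums of errors appear in Kushner and Clark [10] and, for the ordering of smooth components, in Lu, Meng, and De Sa [12]. Our estimate (8) for one delayed step is the one in [14], and the final passage to convergence is the standard quasi-Fejér argument (Combettes [5]); both are proved below. Our contribution is to apply the correction to the component values, which handles the reordering and both rules at once.

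Sections 2 and 3 state the results for the cyclic and the random rule, and Sections 4 and 5 prove them. Props. 2.1–2.3, 3.1, and 3.2 contain the propositions of [14] with the same numbers. Prop. 3.3 is a supplement that covers a side remark of that paper.

## 2. Convergence Results for the Cyclic Rule

We write $f^*$ for the optimal value of problem (1), possibly $-\infty$, and $X^*$ for its set of optimal solutions. The following is the standing assumption of [14].

**Assumption 2.1:** There are a scalar $C>0$ and a positive integer $D$ such that, for all $t$:

(a) Every subgradient of every component $f_l$ at $x(t)$ has norm at most $C$.

(b) $t-\tau(t)\le D$.

**Proposition 2.1:** Under Assumption 2.1, the cyclic rule with a constant stepsize $\alpha>0$ gives

$$\liminf_{t\to\infty}f(x(t))\le f^*+mC^2\left(\frac12+m+2D+T\right)\alpha .$$

In particular, the left side is $-\infty$ when $f^*=-\infty$.

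For a diminishing stepsize we require the following.

**Assumption 2.2:** The stepsize is nonincreasing, $\sum_{t=0}^\infty\alpha(t)=\infty$, and $\alpha(t)=O(t^{-q})$ for some $q\in(0,1]$.

The stepsize of [14] is $\alpha(t)=c_0/(k+c_1)^q$ throughout the $k$th of a succession of time intervals, $k=0,1,\ldots$, where $c_0,c_1>0$ and each interval contains between 1 and $S$ steps. Since $t/S-1<k\le t$, it satisfies Assumption 2.2 with the same $q$.

**Proposition 2.2:** Under Assumptions 2.1 and 2.2, the cyclic rule gives $\liminf_{t\to\infty}f(x(t))=f^*$.

**Proposition 2.3:** Under Assumptions 2.1 and 2.2, if $q>1/2$ and $X^*$ is nonempty, the iterates of the cyclic rule converge to a point of $X^*$.

## 3. Convergence Results for the Random Rule

For the random rule, the delays, the bijection $\pi$, and the subgradients may all be random.

**Assumption 3.1:** The point $x(0)$, the stepsize, and the bounds $C$, $D$, $T$ are deterministic. Assumptions 2.1 and 2.2 and Eq. (3) hold with probability 1.

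**Proposition 3.1:** Under Assumption 3.1 with $q>1/2$, the random rule gives $\liminf_{t\to\infty}f(x(t))=f^*$ with probability 1.

**Proposition 3.2:** Under Assumption 3.1, if $q>3/4$ and $X^*$ is nonempty, the iterates of the random rule converge to a point of $X^*$ with probability 1.

In [14] both propositions require $q>3/4$, and also that $\{j(t)\}$ be independent of $\{x(t)\}$. That independence is restrictive, since the iterates are computed from the indices, and the two propositions above do not use it. The delays, the reordering, and the subgradients may even be chosen with knowledge of the whole sequence $\{j(t)\}$.

Remark 3.1 of [14] adds that, under the independence assumption, $q>1/2$ suffices in Prop. 3.2 when $X$ is compact. We obtain this without compactness, from a weaker form of independence.

**Proposition 3.3:** Let Assumption 3.1 hold with $q>1/2$, and let $X^*$ be nonempty. Suppose that, for each $t\ge T$, the index $j(t)$ is independent of the collection

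$$\mathcal F_t=\{j(0),\ldots,j(t-1),\ x(0),\ldots,x(t-T)\}.$$

Then the iterates of the random rule converge to a point of $X^*$ with probability 1.

The added condition follows from the independence assumed in [14]. It also holds when $\pi$ and $\tau$ are fixed in advance and the subgradients are chosen by a fixed measurable rule, since $x(0),\ldots,x(t-T)$ are then functions of $j(0),\ldots,j(t-1)$.

## 4. Convergence Proofs for the Cyclic Rule

The three lemmas of this section hold for an arbitrary index sequence $\{i(t)\}$, and they serve for the random rule as well. We set $\alpha(t)=\alpha(0)$ for $t<0$. We denote by $e_1,\ldots,e_m$ the unit vectors of $\Re^m$, by $u$ the vector $(1/m,\ldots,1/m)$, and by $\|\cdot\|_1$ the sum of the absolute values of the coordinates. A prime denotes transposition.

Let Assumption 2.1 hold. Since the projection is nonexpansive, $\|x(t+1)-x(t)\|\le C\alpha(t)$. The subgradient inequality, applied at $x(t)$ and at $x(s)$, gives $|f_l(x(t))-f_l(x(s))|\le C\|x(t)-x(s)\|$.

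Fix $y\in X$, and let $h(t)\in\Re^m$ have coordinates $h_l(t)=f_l(x(t))-f_l(y)$. Choose $L\ge C$ so that each $f_l$ has a subgradient at $y$ of norm at most $L$. Then

$$|h_l(t+1)-h_l(t)|\le C^2\alpha(t),\qquad |h_l(t)|\le L\|x(t)-y\|,\qquad u'h(t)=\frac{f(x(t))-f(y)}{m}.\tag{4}$$

For a sequence $\{r(t)\}$ in $\Re^m$, to be chosen later, we define the corrected distance and its error term by

$$V(t)=\|x(t)-y\|^2-2r(t)'h(t),\qquad \epsilon(t)=\Big(\frac12+2D\Big)\alpha(t-D)+\|r(t+1)\|_1 .$$

By Eq. (4),

$$\Big|V(t)-\|x(t)-y\|^2\Big|\le2L\|r(t)\|_1\|x(t)-y\|,\tag{5}$$

and therefore

$$V(t)\ge\frac12\|x(t)-y\|^2-2L^2\|r(t)\|_1^2 .\tag{6}$$

**Lemma 4.1:** Let Assumption 2.1 hold and let the stepsize be nonincreasing. For every $y\in X$, every sequence $\{r(t)\}$, and every $t$,

$$V(t+1)\le V(t)-2\big(\alpha(t)e_{i(t)}+r(t+1)-r(t)\big)'h(t)+2C^2\alpha(t)\epsilon(t).\tag{7}$$

**Proof:** Let $z=x(\tau(t))$, so that $\|x(t)-z\|\le CD\alpha(t-D)$. Since $g(t)$ is a subgradient of $f_{i(t)}$ at $z$,

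$$g(t)'(x(t)-y)\ge f_{i(t)}(z)-f_{i(t)}(y)-C\|x(t)-z\|\ge h_{i(t)}(t)-2C^2D\alpha(t-D).$$

Expanding $\|x(t)-\alpha(t)g(t)-y\|^2$ and using the nonexpansiveness of the projection, we get

$$\|x(t+1)-y\|^2\le\|x(t)-y\|^2-2\alpha(t)h_{i(t)}(t)+C^2(1+4D)\alpha(t)\alpha(t-D).\tag{8}$$

The first relation in Eq. (4) gives

$$r(t+1)'h(t+1)\ge r(t)'h(t)+\big(r(t+1)-r(t)\big)'h(t)-C^2\alpha(t)\|r(t+1)\|_1 .$$

Subtracting twice this inequality from Eq. (8) yields Eq. (7). **Q.E.D.**

We now choose $r(t)$ so that the vector in parentheses in Eq. (7) equals $\alpha(t)u$.

**Lemma 4.2:** Let Assumption 2.1 hold, and let the stepsize be nonincreasing with $\sum_t\alpha(t)=\infty$. Let $\{r(t)\}$ be a bounded sequence such that

$$r(t)-r(t+1)=\alpha(t)\big(e_{i(t)}-u\big),\qquad\forall\ t\ge0.\tag{9}$$

(a) We have $\liminf_{t\to\infty}f(x(t))\le f^*+mC^2\limsup_{t\to\infty}\epsilon(t)$.

(b) If $\epsilon(t)\to0$, $\sum_t\alpha(t)\epsilon(t)<\infty$, and $X^*$ is nonempty, then $\{x(t)\}$ converges to a point of $X^*$.

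**Proof:** For each $y\in X$, the sequence $\{V(t)\}$ is bounded below by Eq. (6). By Eqs. (4), (7), and (9),

$$V(t+1)\le V(t)-\frac{2\alpha(t)}{m}\Big(f(x(t))-f(y)-mC^2\epsilon(t)\Big).\tag{10}$$

(a) If the assertion fails, then for some $y\in X$ and $\delta>0$ the expression in the large parentheses exceeds $\delta$ for all large $t$. Since $\sum_t\alpha(t)=\infty$, this forces $V(t)\to-\infty$, a contradiction.

(b) For $y\in X^*$, Eq. (10) gives $V(t+1)\le V(t)+2C^2\alpha(t)\epsilon(t)$. Hence $V(t)+2C^2\sum_{s\ge t}\alpha(s)\epsilon(s)$ is nonincreasing and bounded below, so $V(t)$ converges. Using part (a), we now know that

$$r(t)\to0,\qquad \liminf_{t\to\infty}f(x(t))=f^*,\qquad V(t)\text{ converges for every }y\in X^*.\tag{11}$$

These three facts imply the result. Indeed, $\{x(t)\}$ is bounded by Eq. (6), so by Eq. (5) the distance $\|x(t)-y\|$ converges for every $y\in X^*$. Since $f$ is continuous and $X$ is closed, some subsequence of $\{x(t)\}$ converges to a point $\bar x\in X^*$. Taking $y=\bar x$ shows that $\|x(t)-\bar x\|\to0$. **Q.E.D.**

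It remains to find a small solution of Eq. (9), and for this we count indices. Define the imbalances of the two orders by

$$d(t)=\sum_{s=0}^{t-1}\big(e_{i(s)}-u\big),\qquad \hat d(t)=\sum_{s=0}^{t-1}\big(e_{j(s)}-u\big).$$

Thus $d_l(t)+t/m$ is the number of times $f_l$ is used before time $t$. Since $\pi$ is a bijection that moves no integer by more than $T$,

$$\{0,\ldots,t-T-1\}\subset\pi\big(\{0,\ldots,t-1\}\big)\subset\{0,\ldots,t+T-1\}.\tag{12}$$

Counting the elements $s$ with $j(s)=l$ in these three sets, we obtain

$$\hat d_l(t-T)-\frac Tm\le d_l(t)\le\hat d_l(t+T)+\frac Tm,\qquad\forall\ t\ge T.\tag{13}$$

Under the cyclic rule $|\hat d_l(t)|\le1$ for all $l$ and $t$, so that

$$\|d(t)\|_1\le m+T,\qquad\forall\ t\ge T.\tag{14}$$

**Proof of Prop. 2.1:** The sequence $r(t)=-\alpha d(t)$ satisfies Eq. (9). By Eq. (14), it is bounded and $\epsilon(t)\le(\frac12+2D+m+T)\alpha$ for $t\ge T$. Apply Lemma 4.2(a). **Q.E.D.**

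For a diminishing stepsize, we solve Eq. (9) by summation by parts.

**Lemma 4.3:** Let Assumptions 2.1 and 2.2 hold, and suppose that $\|d(t)\|_1=O(t^\gamma)$ with $0\le\gamma<q$. Then $\liminf_{t\to\infty}f(x(t))=f^*$. If moreover $q>(1+\gamma)/2$ and $X^*$ is nonempty, then $\{x(t)\}$ converges to a point of $X^*$.

**Proof:** Set

$$r(t)=-\alpha(t)d(t)+\sum_{s=t}^\infty\big(\alpha(s)-\alpha(s+1)\big)d(s+1).\tag{15}$$

The norms of the terms with $N\le s<2N$ add up to at most $\alpha(N)\max_{s\le2N}\|d(s)\|_1=O(N^{\gamma-q})$. Summing over $N=t,2t,4t,\ldots$ shows that the series converges absolutely and that $\|r(t)\|_1=O(t^{\gamma-q})$.

From Eq. (15) we have $r(t)-r(t+1)=\alpha(t)\big(d(t+1)-d(t)\big)$, which is Eq. (9). Furthermore, $\epsilon(t)=O(t^{\gamma-q})$ tends to 0, and $\alpha(t)\epsilon(t)=O(t^{\gamma-2q})$ is summable when $q>(1+\gamma)/2$. Both assertions follow from Lemma 4.2 and the fact that $f(x(t))\ge f^*$. **Q.E.D.**

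**Proof of Props. 2.2 and 2.3:** By Eq. (14), Lemma 4.3 applies with $\gamma=0$. **Q.E.D.**

## 5. Convergence Proofs for the Random Rule

For Props. 3.1 and 3.2 we need only the Borel–Cantelli lemma and the following inequality.

**Theorem 5.1:** (*Hoeffding* [7]) If $Z$ is a sum of $t$ independent random variables with values in $[0,1]$, then $P\big(|Z-E\{Z\}|\ge a\big)\le2\exp(-2a^2/t)$ for all $a>0$.

**Proof of Props. 3.1 and 3.2:** Fix $\gamma>1/2$. By Theorem 5.1,

$$P\big(|\hat d_l(t)|\ge t^\gamma\big)\le2\exp\big(-2t^{2\gamma-1}\big),$$

which is summable over $t$. The Borel–Cantelli lemma and Eq. (13) then give $\|d(t)\|_1=O(t^\gamma)$ with probability 1. Apply Lemma 4.3 on each such sample path, with $\gamma\in(\frac12,q)$ for Prop. 3.1 and $\gamma\in(\frac12,2q-1)$ for Prop. 3.2. **Q.E.D.**

This completes the proof of the five propositions of [14]. For the supplementary Prop. 3.3, we let the correction remove only the reordering, and we treat the sampling error with the following theorem (Williams [16], Chapter 12).

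**Theorem 5.2:** The partial sums of a martingale difference sequence $\{W(t)\}$ with $\sum_tE\{W(t)^2\}<\infty$ converge with probability 1.

**Proof of Prop. 3.3:** By Eq. (12), the sets $\pi(\{0,\ldots,t-1\})$ and $\{0,\ldots,t-1\}$ differ in at most $2T$ elements, so $\|d(t)-\hat d(t)\|_1\le2T$. Define $r(t)$ by Eq. (15) with $d-\hat d$ in place of $d$. Then

$$\|r(t)\|_1\le4T\alpha(t),\qquad r(t)-r(t+1)=\alpha(t)\big(e_{i(t)}-e_{j(t)}\big),$$

and the vector in parentheses in Eq. (7) equals $\alpha(t)e_{j(t)}$.

Fix $y\in X^*$. For $t\ge T$ we have $u'h(t-T)\ge0$, so Eq. (4) gives

$$e_{j(t)}'h(t)\ge\big(e_{j(t)}-u\big)'h(t-T)-C^2T\alpha(t-T).$$

Let $M(t)=\sum_{s=T}^{t-1}\alpha(s)(e_{j(s)}-u)'h(s-T)$. By Lemma 4.1,

$$V(t+1)+2M(t+1)\le V(t)+2M(t)+b(t),\qquad\forall\ t\ge T,\tag{16}$$

where $b(t)=O(t^{-2q})$ is deterministic, nonnegative, and summable.

Each $x(t)$ lies within a deterministic distance of $x(0)$, so each $M(t)$ is integrable. By the independence hypothesis, $M(t)$ is a martingale with mean 0 with respect to $\{\mathcal F_t\}$. Summing Eq. (16) and using Eq. (6), we find a deterministic $K$ with

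$$\tfrac12\|x(t)-y\|^2\le K-2M(t),\qquad\forall\ t\ge T.$$

Hence $E\{\|x(t)-y\|^2\}$ is bounded. By Eq. (4), $|M(t+1)-M(t)|\le2L\alpha(t)\|x(t-T)-y\|$. Since $\sum_t\alpha(t)^2<\infty$, Theorem 5.2 shows that $M(t)$ converges with probability 1.

The series $\sum_s\alpha(s)(e_{j(s)}-u)$ also converges with probability 1, by Theorem 5.2 applied to each coordinate. Replacing $y$ by another point of $X^*$ adds a constant vector to every $h(s)$. Therefore, outside a single null set, $M(t)$ converges for all $y\in X^*$ simultaneously.

On such a sample path, $V(t)+2M(t)$ is bounded below, so it converges by Eq. (16), and $V(t)$ converges as well. Together with Prop. 3.1, this gives the three facts (11) with probability 1. As shown in the proof of Lemma 4.2(b), they imply that $\{x(t)\}$ converges to a point of $X^*$. **Q.E.D.**
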